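\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{\Large \bf Damping Continuation Attains the Computational Threshold of Optimal Static Decentralized Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much damping makes optimal static decentralized control tractable. The setting is the continuous-time linear-quadratic problem with identity input weight and initial covariance, and with the remaining data bounded by one in spectral norm. Every class of sparsity patterns closed under permutations, submatrices and direct sums has a critical damping $\alpha_c$, possibly infinite, above which all instances have a unique global optimum. We prove that $\alpha_c$ is also the computational threshold. At any fixed damping above it, gradient descent with gradually decreasing damping finds the global optimum in polynomial time. At any fixed damping in $(1,\alpha_c)$, approximating the optimal cost to inverse-polynomial accuracy is NP-hard. Moreover, $\alpha_c$ is finite if and only if the patterns have bounded Schur multiplier norm. It lies between $1.3$ and $5$ for block-diagonal controllers of any size, and it is of order $\sqrt d$ when each state may be read by at most $d$ inputs.
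\end{abstract}

\section{Introduction}

The optimal decentralized control problem (ODC) asks for the best feedback gain with a prescribed sparsity pattern. Without the pattern, gradient descent finds the optimum of the linear-quadratic cost~\cite{fazel}. With it, the feasible set can have exponentially many components~\cite{components}, and closely related feedback design problems are NP-hard~\cite{blondel,barkai}. The classical tractable cases, such as quadratic invariance~\cite{rotkowitz}, need an algebraic match between the plant and the pattern.

Feng and Lavaei~\cite{feng} proposed a method that needs no such match: replace $A$ by $A-\alpha I$, solve the problem for a large damping $\alpha$, and track the solution as $\alpha$ decreases. They showed that, for a fixed plant and a block-diagonal pattern, spurious local minima disappear as $\alpha\to\infty$. They also noted that NP-hardness should preclude a general guarantee for the method. Two questions remain. How far down does the tracked controller stay globally optimal? Could another efficient algorithm go further?

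This paper answers both in the worst case over a class of patterns, for the normalized problem of Section~\ref{sec:formulation}. We show that (1) continuation succeeds in polynomial time at every damping above the point $\alpha_c$ at which the global optimum can first fail to be unique; (2) the problem is NP-hard at every damping in $(1,\alpha_c)$; and (3) $\alpha_c$ lies between $\sqrt\gamma/6$ and $5\gamma$, where $\gamma$ is the supremum of the Schur multiplier norms in the class. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a lower worst-case threshold than the method of~\cite{feng}. The plant matrices may be dense and unrelated to the pattern, and the threshold does not depend on their dimension. We do not assume that spurious local minima are absent.

Earlier positive results give sufficient conditions. The sequel~\cite{feng2} to~\cite{feng} has one for the success of continuation. Convexity on a bounded region under a large input weight is proved in~\cite{fattahi}, and tests for unique stationarity beyond quadratic invariance appear in~\cite{furieri}. For gain schedules, \cite{shakeri} proves convergence under a condition evaluated relative to the minimizer. For spatially local plants, \cite{shin} obtains near-optimal controllers by truncating the centralized one. Varying the discount is also known to find stabilizing centralized controllers~\cite{lamperski,perdomo}. To our knowledge, no exact threshold in the damping, and no characterization of the patterns for which a size-independent damping suffices, has been published.

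The form of our result is modeled on the hard-core lattice gas, whose uniqueness threshold is the threshold for approximate counting by the theorems of Weitz~\cite{weitz} and Sly~\cite{sly}. From~\cite{sly} we borrow the idea of using a system with two phases as a vertex in a reduction from MAX-CUT. Coupling two replicas of a system is a standard device in statistical physics~\cite{franz}. The main new step here is an exact realization of a repulsive coupling between two replicas \emph{as another ODC instance}. It turns the qualitative assumption of uniqueness into a quantitative bound on the Hessian.

Section~\ref{sec:formulation} formulates the problem and defines the threshold. Sections~\ref{sec:continuation} and~\ref{sec:hardness} treat its two sides. Section~\ref{sec:size} estimates its size, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

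\section{Problem Formulation}\label{sec:formulation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\circ$ for the entry-wise product. A \emph{pattern} is a matrix $S\in\{0,1\}^{m\times n}$, and $\cS=\{K:K\circ S=K\}$. An \emph{instance} consists of a pattern and matrices $A\in\bR^{n\times n}$, $B\in\bR^{n\times m}$, $Q\succeq0$. Its cost at damping $\alpha$ is
\begin{equation}\label{eq:cost}
\begin{aligned}
J(K,\alpha)=\ &\bE\int_0^\infty\big(x^\top Qx+|u|^2\big)\,dt,\\
&\dot x=(A-\alpha I)x+Bu,\qquad u=Kx,
\end{aligned}
\end{equation}
where $x(0)$ has zero mean and identity covariance. A controller is \emph{feasible} if $K\in\cS$ and $M=A-\alpha I+BK$ is stable. ODC minimizes $J$ over feasible controllers. We write $J^*$ for the optimal cost and $K^*(\alpha)$ for the global minimizer when it is unique. The argument $\alpha$ is dropped when it is fixed.

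For stabilizing $K$, define $L$ and $P$ by
\begin{equation}\label{eq:lyap}
ML+LM^\top+I=0,\qquad M^\top P+PM+Q+K^\top K=0 .
\end{equation}
Then $J=\tr((Q+K^\top K)L)$, and the unconstrained gradient is $\nabla J=2(K+B^\top P)L$; see~\cite{rautert}. Multiplying the first equation by $L^{-1}$ and taking the trace gives
\begin{equation}\label{eq:trace}
\tr L^{-1}=-2\tr M .
\end{equation}

The size of a damping has meaning only relative to the data. For $t,s>0$, the substitution
\begin{equation}\label{eq:scale}
(A,B,Q,\alpha,K)\ \mapsto\ \big(tA,\ (t/s)B,\ s^2Q,\ t\alpha,\ sK\big)
\end{equation}
multiplies $J$ by $s^2/t$. We call an instance \emph{normalized} if $\|A\|,\|B\|,\|Q\|\le1$, and \emph{strictly normalized} if all three inequalities are strict. Normalizing amounts to measuring $\alpha$ in units of $\max\{\|A\|,\|B\|\|Q\|^{1/2}\}$. A positive diagonal input weight or initial covariance can first be reduced to the identity without changing the pattern. We always take $\alpha>1$, so that $K=0$ is feasible and $J^*\le n/(2(\alpha-1))$.

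\begin{lemma}\label{lem:bounds}
For a normalized instance, $\delta=\alpha-1>0$ and any stabilizing $K$,
\begin{gather*}
\tr L\le \frac n\delta+\frac{2J}{\delta^2},\qquad \|K\|_*\le 2J+n(\alpha+1),\qquad \tr L^{-1}\le 4J+4n(\alpha+1),\\
\|e^{Mt}\|^2\le\|L\|\,\|L^{-1}\|\,e^{-t/\|L\|}.
\end{gather*}
\end{lemma}
\begin{proof}
We have $\|e^{(A-\alpha I)t}\|\le e^{-\delta t}$ and $\bE\int|u|^2\le J$. Variation of constants and Young's inequality then bound $\tr L=\bE\int|x|^2$. Next,
\[
\|K\|_*\le\|KL^{1/2}\|_F\|L^{-1/2}\|_F\le J+\tfrac14\tr L^{-1},
\]
while \eqref{eq:trace} gives $\tr L^{-1}\le2n(\alpha+1)+2\|K\|_*$. Together these give the second and third bounds. The last follows from the Lyapunov function $y^\top Ly$ for $\dot y=M^\top y$.
\end{proof}

Thus controllers of bounded cost are bounded and uniformly stabilizing, even as the data and $\alpha>1$ vary locally. It follows that global minimizers exist, that $J^*$ is continuous in the data and in $\alpha$, and that limits of global minimizers are global minimizers; compare~\cite[Theorem~1]{feng}.

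\begin{definition}
A \emph{class} is a family $\cP$ of patterns that contains a nonzero pattern and is closed under permuting rows or columns, deleting rows or columns, and taking direct sums. Its \emph{critical damping} $\alpha_c(\cP)$ is the supremum of all $\alpha>1$ at which some normalized instance with pattern in $\cP$ has more than one global minimizer.
\end{definition}

Every class contains the identity patterns. It is also closed under appending zero columns, that is, under adding states that no input reads.

To see how uniqueness fails, consider
\begin{equation}\label{eq:two}
\dot x_1=-\delta x_1+k_1x_2,\qquad \dot x_2=-\delta x_2+k_2x_1,
\end{equation}
with running cost $wx_1^2+k_1^2x_2^2+k_2^2x_1^2$. To second order in the gains, $\bE x_1^2=e^{-2\delta t}(1+(k_1^2+k_1k_2)t^2)$. Hence the quadratic part of the cost is
\begin{equation}\label{eq:twoquad}
\frac{k_1^2+k_2^2}{2\delta}+\frac{w(k_1^2+k_1k_2)}{4\delta^3},
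\end{equation}
which is negative at $(k_1,k_2)=(1,-3)$ when $w>10\delta^2$. In that case zero is not optimal. Since the cost is even in $(k_1,k_2)$, there are at least two global minimizers. Taking $A=B=I$, $Q=\diag(1,0)$ and $\delta=0.3$ shows that
\begin{equation}\label{eq:floor}
\alpha_c(\cP)\ge1.3\quad\text{for every class }\cP .
\end{equation}

By \emph{damping continuation} we mean the first heuristic of~\cite{feng}, run as follows. Start from $K=0$ at the damping $\alpha_0=\max\{\alpha,5m\}$. Lower the damping $\beta$ from $\alpha_0$ to the target $\alpha$ along a grid. At each grid point take steps $K\leftarrow K-s\,\nabla J(K,\beta)\circ S$. The grid and the step sizes are specified in the proof of Theorem~\ref{thm:easy}.

\section{Continuation Above the Threshold}\label{sec:continuation}

Uniqueness of the minimizer of one instance says nothing about the size of its basin of attraction. We obtain such information from uniqueness for a second, larger instance.

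Write $Q=C^\top C$ with $C$ square. For stabilizing $K$ let
\[
G_K(s)=(sI-M)^{-1},\qquad \Psi_K=\begin{bmatrix}C\\K\end{bmatrix}G_K,\qquad h(s)=\frac1{s+\alpha}.
\]
With $\|F\|_{H_2}^2=\frac1{2\pi}\int_\bR\|F(i\omega)\|_F^2\,d\omega$, we have $J(K)=\|\Psi_K\|_{H_2}^2$.

Given $0<\kappa\le1/2$, put $\nu=\kappa^2(2\alpha-1-2\kappa^2)\ge\kappa^2/2$. The \emph{replica} of the instance has states $x_1,x_2,z\in\bR^n$ and $\xi\in\bR^{n+m}$, inputs $u_i=K_ix_i$ with $K_i\in\cS$, and dynamics
\begin{equation}\label{eq:replica}
\begin{aligned}
\dot x_1&=(A-\alpha I)x_1+Bu_1-\kappa z,&\qquad \dot z&=-\alpha z,\\
\dot x_2&=(A-\alpha I)x_2+Bu_2+\kappa z,&\qquad \dot\xi&=-\alpha\xi+2\alpha\kappa\,(y_1+y_2),
\end{aligned}
\end{equation}
where $y_i=(Cx_i,u_i)$. Its running cost is
\[
|y_1|^2+|y_2|^2+\tfrac14|z|^2+\frac{\nu}{(2\alpha\kappa)^2}|\xi|^2 .
\]
We regard it as an instance of \eqref{eq:cost} in the coordinates $(x_1,x_2,\zeta,\xi)$, where $\zeta=z-\kappa(x_1-x_2)$. In particular, the initial covariance is the identity in these coordinates. The pattern is $S\oplus S$ with zero columns appended. The system is block triangular, so $(K_1,K_2)$ is feasible exactly when $K_1$ and $K_2$ are.

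\begin{lemma}\label{lem:replica}
The cost of the replica is
\begin{equation}\label{eq:identity}
\widetilde J(K_1,K_2)=J(K_1)+J(K_2)-\nu^2\big\|h^2(\Psi_{K_1}-\Psi_{K_2})\big\|_{H_2}^2+\mathrm{const}.
\end{equation}
Moreover, there is an absolute constant $c_0\in(0,1]$ with the following property. If $\|A\|,\|B\|,\|Q\|\le1-\tau$ with $0<\tau\le1/2$, and $\kappa\le c_0\tau/\alpha$, then the replica is strictly normalized.
\end{lemma}
\begin{proof}
The Laplace transform of $y_i$ is $\Psi_{K_i}w_i$, where
\[
w_1=x_1(0)-\kappa h\,z(0),\qquad w_2=x_2(0)+\kappa h\,z(0).
\]
The vector $z(0)=\zeta(0)+\kappa(x_1(0)-x_2(0))$ has covariance $(1+2\kappa^2)I$. Its cross-covariances with $x_1(0)$ and $x_2(0)$ are $\kappa I$ and $-\kappa I$. On the imaginary axis $h+\bar h=2\alpha|h|^2$. Writing $\phi=\nu|h|^2$, we obtain
\[
\bE w_1w_1^*=\bE w_2w_2^*=(1-\phi)I,\qquad \bE w_1w_2^*=\phi I .
\]
The state $z$ and the initial value $\xi(0)$ contribute constants to the cost. The rest has spectral density
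\begin{align*}
&\bE\Big[|\Psi_{K_1}w_1|^2+|\Psi_{K_2}w_2|^2+\phi\,|\Psi_{K_1}w_1+\Psi_{K_2}w_2|^2\Big]\\
&\qquad=(1-\phi^2)\big(\|\Psi_{K_1}\|_F^2+\|\Psi_{K_2}\|_F^2\big)+2\phi^2\operatorname{Re}\tr(\Psi_{K_2}^*\Psi_{K_1})\\
&\qquad=\|\Psi_{K_1}\|_F^2+\|\Psi_{K_2}\|_F^2-\phi^2\|\Psi_{K_1}-\Psi_{K_2}\|_F^2 .
\end{align*}
Parseval's identity gives \eqref{eq:identity}.

In the coordinates $(x_1,x_2,z,\xi)$, the undamped state matrix and the input matrix are within $O(\alpha\kappa)$ in spectral norm of $A\oplus A$ and $B\oplus B$, padded with zeros. The state weight has norm at most $1-\tau$, because $\nu/(2\alpha\kappa)^2\le(2\alpha-1)/(4\alpha^2)\le1/4$. The change from $z$ to $\zeta$ and its inverse are within $\sqrt2\kappa$ of the identity. Hence all three norms are at most $1-\tau+O(\alpha\kappa)$, with an absolute implied constant.
\end{proof}

The replica rewards the two controllers for being different, and leaves the cost unchanged up to a constant when they agree. Above $\alpha_c$ they must agree at the optimum, so the reward can never make up for a loss of optimality.

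\begin{lemma}\label{lem:growth}
Let $\alpha>\alpha_c(\cP)$ and $S\in\cP$, and let the data and $\kappa$ satisfy the bounds in Lemma~\ref{lem:replica}. Then every feasible $K$ satisfies
\begin{equation}\label{eq:growth}
J(K)-J^*\ \ge\ \nu^2\big\|h^2(\Psi_K-\Psi_{K^*})\big\|_{H_2}^2 .
\end{equation}
Consequently, for an absolute constant $c_1>0$ and all $\Delta\in\cS$,
\begin{equation}\label{eq:hess}
\nabla^2J(K^*)[\Delta,\Delta]\ \ge\ \frac{c_1\nu^2}{(1+\alpha+\|K^*\|)^5}\,\|\Delta\|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
The replica is normalized and has its pattern in $\cP$, so its global minimizer is unique. Since $\widetilde J$ is symmetric, this minimizer has $K_1=K_2$. By \eqref{eq:identity} it is $(K^*,K^*)$. The inequality $\widetilde J(K,K^*)\ge\widetilde J(K^*,K^*)$ is \eqref{eq:growth}.

Let $G=G_{K^*}$. The derivative of $KG_K$ at $K^*$ in the direction $\Delta$ is $(I+K^*GB)\Delta G$. Expanding \eqref{eq:growth} to second order and keeping only the lower block of $\Psi$ gives
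\[
\tfrac12\nabla^2J(K^*)[\Delta,\Delta]\ge\nu^2\big\|h^2(I+K^*GB)\Delta G\big\|_{H_2}^2 .
\]
Put $\omega_0=4(1+\alpha+\|K^*\|)$, so that $\|M\|\le\omega_0/4$. At frequencies in $[\omega_0,2\omega_0]$ we have $\|K^*GB\|\le1/3$, and both $|h|$ and the least singular value of $G$ are at least $1/(3\omega_0)$. The right side is therefore at least $\nu^2\frac{\omega_0}{2\pi}\cdot\frac49(3\omega_0)^{-6}\|\Delta\|_F^2$.
\end{proof}

The initialization uses the next lemma, proved in Appendix~\ref{app:large}. The \emph{Schur multiplier norm} of a pattern is
\[
\gamma(S)=\max\{\|X\circ S\|:\ \|X\|\le1\}.
\]
It coincides with the factorization norm $\gamma_2$ used in communication complexity~\cite{linial}. If every column of $S$ has at most $d$ ones, then
\begin{equation}\label{eq:sqrtd}
\gamma(S)\le\sqrt d ,
\end{equation}
because Cauchy--Schwarz in each row gives $|(X\circ S)v|^2\le\sum_{i,j}S_{ij}v_j^2\le d|v|^2$.

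\begin{lemma}\label{lem:large}
A normalized instance with $S\ne0$ has a unique global minimizer at every $\alpha\ge5\gamma(S)$. The map $K\mapsto K-\frac\alpha2\nabla J(K)\circ S$ sends $\{K\in\cS:\|K\|\le1/2\}$ into $\{K\in\cS:\|K\|\le0.485\}$. It is a contraction there with factor $0.9$ in Frobenius norm, and its fixed point is the global minimizer.
\end{lemma}

\begin{theorem}\label{thm:easy}
Fix a class $\cP$ and a rational $\alpha>\alpha_c(\cP)$. Given a rational normalized instance with pattern in $\cP$ and $\epsilon\in(0,1)$, damping continuation returns a feasible $K$ with
\[
\|K-K^*(\alpha)\|_F\le\epsilon,\qquad J(K,\alpha)\le J^*+\epsilon,
\]
in time polynomial in the input length and $\log(1/\epsilon)$.
\end{theorem}
\begin{proof}
Assume $S\neq0$. Fix $t\in[1/4,1)$ with $t\alpha>\alpha_c$, and put $\tau=1-\sqrt t$. All polynomials below are in $n+m$, with coefficients depending only on $\alpha$ and $t$.

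Let $\beta\in[\alpha,\alpha_0]$. By \eqref{eq:floor}, the optimal cost at damping $\beta$ is at most $2n$. Lemma~\ref{lem:bounds} then bounds $\|K^*(\beta)\|$ and $\int_0^\infty\|e^{Mr}\|^2dr$ at $K^*(\beta)$ by a polynomial. The integral bounds the inverses of the Lyapunov operators in \eqref{eq:lyap}. By a Neumann series, stability and these bounds persist in a neighborhood of inverse-polynomial radius.

The substitution \eqref{eq:scale} with $s=\sqrt t$ preserves $J$ and makes all three norms at most $1-\tau$. Apply Lemma~\ref{lem:growth} to the scaled instance at damping $t\beta>\alpha_c$, with $\kappa=c_0\tau/(t\beta)$, and scale back. Altogether there is an integer-valued polynomial $p\ge2$ such that, for all $\beta\in[\alpha,\alpha_0]$:
\begin{itemize}
\item the Hessian of $J(\cdot,\beta)$ on $\cS$ at $K^*(\beta)$ is at least $1/p$;
\item every $K$ with $\|K-K^*(\beta)\|_F\le1/p$ is stabilizing, and the derivatives of $J$ in $(K,\beta)$ of orders one to three have norm at most $p$ there.
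\end{itemize}
The path $K^*(\beta)$ is continuous, since minimizers are unique and limits of minimizers are minimizers. By the implicit function theorem it is smooth, with $\|dK^*/d\beta\|_F\le p^2$.

Let $r=1/(2p^2)$. Within distance $r$ of $K^*(\beta)$ the Hessian on $\cS$ lies between $1/(2p)$ and $p$. In that ball, a projected gradient step of size $1/p$ multiplies the distance to $K^*(\beta)$ by at most $1-1/(2p^2)$.

Since $\alpha_0\ge5m\ge5\gamma(S)$, Lemma~\ref{lem:large} brings $K=0$ within $r/2$ of $K^*(\alpha_0)$ in logarithmically many steps of size $\alpha_0/2$. Use a grid of spacing $r/(2p^2)$, shortening the last interval if necessary. Each move along the grid leaves the iterate within $r$ of the new minimizer, and $4p^2$ steps of size $1/p$ restore the distance $r/2$. The grid has polynomially many points. At $\beta=\alpha$, a further $O(p^2\log(p/\epsilon))$ steps reduce the distance to $\epsilon/p$, which gives both conclusions.

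Each gradient is obtained by solving the rational linear systems \eqref{eq:lyap}. Round each iterate to a precision polynomially smaller than $\min\{r,\epsilon\}$. The contractions absorb these errors, and all bit lengths stay polynomial.
\end{proof}

\section{Hardness Below the Threshold}\label{sec:hardness}

A single instance with two global minimizers makes the problem hard at every smaller damping.

\begin{theorem}\label{thm:hard}
Fix a class $\cP$ and a rational $\alpha$ with $1<\alpha<\alpha_c(\cP)$. There is a constant $k$ such that approximating $J^*$ within $n^{-k}$ is NP-hard for rational normalized instances with pattern in $\cP$ and $Q\succ0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a feasible $\epsilon$-optimal controller for these instances in time polynomial in the input length and $1/\epsilon$.
\end{theorem}

A tie between two minimizers may be destroyed by rounding the data. The replica repairs this, because it produces a tie that is protected by a symmetry.

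\begin{lemma}\label{lem:gadget}
Under the assumptions of Theorem~\ref{thm:hard}, there are a rational, strictly normalized instance with pattern in $\cP$ and $Q\succ0$, and rational vectors $b,c$, with the following property. On the set of global minimizers, the function
\[
\psi(K)=c^\top(\alpha I-M)^{-1}b
\]
has maximum $\psi_*>0$ and minimum $-\psi_*$.
\end{lemma}
\begin{proof}
Some normalized instance has two global minimizers at a damping $\alpha'>\alpha$. Apply \eqref{eq:scale} with $t=\alpha/\alpha'$ and $s=\sqrt t$. This gives a strictly normalized instance with global minimizers $K\ne K'$ at damping $\alpha$. Since $sKG_K(s)\to K$ as $s\to\infty$, we have $\Psi_K\ne\Psi_{K'}$. Fix a rational $\kappa$ so small that Lemma~\ref{lem:replica} applies to all nearby data. Then
\[
J(K)+J(K')-\nu^2\|h^2(\Psi_K-\Psi_{K'})\|_{H_2}^2<2J^* .
\]
Both sides are continuous in $(A,B,C)$. We may therefore make these matrices rational, with $C$ invertible, and keep the inequality.

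The required instance is the replica of the perturbed one. It is rational and strictly normalized, and its state weight is positive definite. By \eqref{eq:identity}, each of its global minimizers $(K_1,K_2)$ has $K_1\ne K_2$, and $(K_2,K_1)$ is also a global minimizer. Exchanging $K_1$ and $K_2$ replaces the closed-loop matrix $M$ of the replica by $\Sigma M\Sigma$, where
\[
\Sigma(x_1,x_2,\zeta,\xi)=(x_2,x_1,-\zeta,\xi).
\]
At a global minimizer $\Sigma M\Sigma\ne M$. Otherwise the midpoint of $(K_1,K_2)$ and $(K_2,K_1)$ would have the same closed loop and a strictly smaller input cost. Hence $(\alpha I-M)^{-1}$ does not commute with the rational symmetric involution $\Sigma$. There are thus rational eigenvectors $b,c$ of $\Sigma$, with opposite eigenvalues, such that $c^\top(\alpha I-M)^{-1}b\neq0$. The resulting $\psi$ changes sign under the exchange, and the set of global minimizers is compact.
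\end{proof}

In Appendix~\ref{app:hard} we place a copy of this instance at each vertex of a graph. Neighboring copies are coupled so that their leading interaction is $\psi(K_i)\psi(K_j)$, and the optimal cost then determines the maximum cut.

\section{Size of the Threshold}\label{sec:size}

Theorems~\ref{thm:easy} and~\ref{thm:hard} hold whatever the value of $\alpha_c$ is. We now estimate it from the patterns alone. Let $\gamma(\cP)=\sup_{S\in\cP}\gamma(S)\in[1,\infty]$.

\begin{theorem}\label{thm:gamma}
Every class satisfies $\ \frac16\sqrt{\gamma(\cP)}\le\alpha_c(\cP)\le5\gamma(\cP)$.
\end{theorem}

The upper bound is Lemma~\ref{lem:large}. For the lower bound, a pattern with large $\gamma$ forces the optimal gain of a suitable normalized plant to have a large singular value. A small feedback loop closed around that singular direction then breaks a sign symmetry.

The linear upper bound cannot be improved in general. Let $\cP_d$ be the class of patterns with at most $d$ ones in each column, so that each state is read by at most $d$ inputs.

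\begin{theorem}\label{thm:degree}
For every $d\ge1$, $\ \sqrt d/125\le\alpha_c(\cP_d)\le5\sqrt d$.
\end{theorem}

Here the upper bound follows from \eqref{eq:sqrtd}. The two lower bounds are proved in Appendix~\ref{app:lower}.

\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$. A class admits a fixed rational damping $\alpha>1$ at which all its normalized instances can be solved to accuracy $\epsilon$, in time polynomial in the input length and $1/\epsilon$, if and only if $\gamma(\cP)<\infty$.
\end{corollary}
\begin{proof}
If $\gamma(\cP)<\infty$, apply Theorem~\ref{thm:easy} with $\alpha>5\gamma(\cP)$. Otherwise $\alpha_c=\infty$, and Theorem~\ref{thm:hard} applies at every rational $\alpha>1$.
\end{proof}

\section{Examples}\label{sec:examples}

The norm $\gamma$ is subadditive, does not increase on passing to a submatrix, and satisfies $\gamma(S_1\oplus S_2)=\max\{\gamma(S_1),\gamma(S_2)\}$. A bound on $\gamma$ for a family of patterns therefore holds for the class it generates. In the examples, only the controller is structured.

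\paragraph{Fully decentralized control.} A direct sum of all-ones blocks of any sizes has $\gamma=1$. Hence $1.3\le\alpha_c\le5$. This class contains the patterns in the asymptotic theorem of~\cite{feng}.

\paragraph{Trees and planar networks.} Suppose each agent reads its own states and those of its neighbors in a forest. Root the forest. Each of the relations ``self'', ``parent'' and ``child'' is a union of all-ones blocks on disjoint rows and columns. Thus $\gamma\le3$ and $\alpha_c\le15$, whatever the degrees. The edges of a planar graph split into three forests~\cite{nash}, so $\gamma\le7$ and $\alpha_c\le35$ for planar communication graphs.

\paragraph{Triangular patterns.} The $n\times n$ triangular pattern has $\gamma=\Theta(\log n)$~\cite{kwapien}. For the class these patterns generate, $\alpha_c=\infty$, and no fixed damping removes NP-hardness. This is consistent with~\cite{rotkowitz}, because the plant need not be triangular and the controller is static.

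\section{Conclusion}\label{sec:conclusion}

For normalized static ODC over any class of patterns, the threshold in the damping for uniqueness of the global optimum is the threshold for polynomial-time solvability, unless $\mathrm P=\mathrm{NP}$. Damping continuation attains it, and the Schur multiplier norm decides whether it is finite. These are worst-case statements, and a particular plant may be easy far below $\alpha_c$. We have not determined the complexity at $\alpha=\alpha_c$, nor the exact value of $\alpha_c\in[1.3,5]$ for block-diagonal controllers.

\appendix

\section{Global optimality under large damping}\label{app:large}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Let $K\in\cS$ with $\|K\|\le1/2$. Since $\gamma(S)\ge1$, we have $\alpha\ge5$ and $\|A+BK\|\le1.5\le0.3\alpha$. The singular values of $e^{Mt}$ thus lie between $e^{-1.3\alpha t}$ and $e^{-0.7\alpha t}$. Together with \eqref{eq:lyap}, this gives
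\[
\frac{I}{2.6\alpha}\preceq L\preceq\frac{I}{1.4\alpha},\qquad \|P\|\le\frac{1.25}{1.4\alpha},\qquad \|I-2\alpha L\|\le\frac{3}{1.4\alpha}.
\]
In particular $E=K+B^\top P$ satisfies $\|E\|\le0.68$, and $\|\nabla J\|\le0.2$.

\emph{Invariance.} The matrix $K-\alpha\nabla J=K(I-2\alpha L)-2\alpha B^\top PL$ has norm at most $(1.5/1.4+2.5/1.96)/\alpha<2.35/\alpha$. Hence $\|K-\alpha\nabla J\circ S\|\le2.35\gamma(S)/\alpha\le0.47$. Averaging this matrix with $K$ gives the bound $0.485$.

\emph{Contraction.} The Hessian is
\[
\nabla^2J[\Delta,\Delta]=2\tr(\Delta L\Delta^\top)+4\tr(\Delta^\top EL'),
\]
where $ML'+L'M^\top+B\Delta L+L\Delta^\top B^\top=0$. We have $\|L'\|_F\le2\|\Delta\|_F/(1.4\alpha)^2$, so the second term is at most $0.56\|\Delta\|_F^2/\alpha$ in absolute value. The Hessian therefore lies between $0.2/\alpha$ and $2/\alpha$, and the derivative of the map has eigenvalues in $[0,0.9]$. As the ball is convex, the map is a contraction and has a fixed point $K^\circ$.

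\emph{Global optimality.} Let $\Lambda=\nabla J(K^\circ)$, so that $\Lambda\circ S=0$. Consider $F(K)=J(K)-\tr(\Lambda^\top K)$ on all stabilizing gains, structured or not. It agrees with $J$ on $\cS$, and $\nabla F(K^\circ)=0$. We use the classical variables $(L,Y)=(L,KL)$~\cite{boyd,zheng}. They map the stabilizing gains diffeomorphically onto the convex set
\[
\{(L,Y):\ L\succ0,\ (A-\alpha I)L+L(A-\alpha I)^\top+BY+Y^\top B^\top+I=0\}.
\]
Put $Z=\Lambda/2-B^\top/4$. Expanding the square and using \eqref{eq:trace} verifies that
\begin{align*}
F={}&\tr(QL)+\tr\big((Y-Z)L^{-1}(Y-Z)^\top\big)\\
&+\tr\big((\tfrac14I-Z^\top Z)L^{-1}\big)+\tfrac12\tr(A-\alpha I).
\end{align*}
Since $\|Z\|\le0.35$, the third term is strictly convex in $L$. The second is jointly convex, and strictly convex in $Y$ for fixed $L$. Thus $F$ is strictly convex in $(L,Y)$, and its critical point $K^\circ$ is its only global minimizer. Restricting to $\cS$ completes the proof.
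\end{proof}

\section{The reduction from MAX-CUT}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix the instance $(A,B,Q,S)$ and the vectors $b,c$ of Lemma~\ref{lem:gadget}. In this proof $J$ and $J^*$ refer to that instance, and implied constants depend only on it and on $b,c,\alpha$.

Let $\mathcal K$ be the compact semialgebraic set of feasible $K$ with $J(K)\le J^*+1$. The {\L}ojasiewicz inequality~\cite[Corollary~2.6.7]{bcr} states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|=O(|f|^\theta)$ for some $\theta>0$. Hence
\begin{equation}\label{eq:loj}
|\psi(K)|\le\psi_*+O\big((J(K)-J^*)^\theta\big),\qquad K\in\mathcal K .
\end{equation}

\emph{Construction.} Take a graph on $\{1,\dots,N\}$ with edge set $\mathcal E$, each edge written as $(i,j)$ with $i<j$. Computing its maximum cut $\mu$ is NP-hard~\cite{gjs}. Let $\eta=N^{-\ell}$, where the constant integer $\ell\ge4$ is chosen below, and assume that $N$ is large. Vertex $j$ has a vector state $x_j$, a scalar state $z_j$ and an input $u_j=K_jx_j$ with $K_j\in\cS$. The dynamics are
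\[
\dot x_j=(A-\alpha I)x_j+Bu_j+\eta^3\sum_{i:(i,j)\in\mathcal E}bc^\top x_i,\qquad \dot z_j=-\alpha z_j,
\]
and the running cost is
\begin{equation}\label{eq:running}
\sum_j\big(x_j^\top Qx_j+|u_j|^2+\tfrac12z_j^2\big)+\eta\sum_{(i,j)\in\mathcal E}z_i\,c^\top x_j .
\end{equation}
We use the coordinates $x_j$ and $\zeta_j=z_j-\eta b^\top x_j$, with identity initial covariance. The data are rational. They are within $O(N\eta)$ in spectral norm of a direct sum of $N$ copies of a fixed strictly normalized instance with positive definite state weight. The new instance is therefore normalized, its state weight is positive definite, and its pattern is in $\cP$. By block triangularity, a controller is feasible exactly when every $K_j$ is. Denote the cost by $\mathcal J$.

\emph{Expansion.} Let $c_N=N(1+\eta^2|b|^2)/(4\alpha)$ be the cost of the terms $z_j^2/2$. We claim that, uniformly over $K_1,\dots,K_N\in\mathcal K$,
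\begin{equation}\label{eq:expand}
\mathcal J=c_N+\sum_jJ(K_j)+\eta^5\sum_{(i,j)\in\mathcal E}\psi(K_i)\psi(K_j)+O(N^3\eta^6).
\end{equation}
Work in the coordinates $(x_j,z_j)$ and expand in the coupling of the dynamics, which has norm $O(N\eta^3)$. The matrices $M_j=A-\alpha I+BK_j$ are uniformly exponentially stable. The Gramian therefore equals its first-order expansion up to $O(N^2\eta^6)$ in spectral norm, and taking a trace gives the stated remainder.

At order zero different vertices are uncorrelated, which gives $c_N+\sum_jJ(K_j)$. The first-order correction to $x_j$ is
\[
\eta^3\sum_{i:(i,j)\in\mathcal E}\int_0^te^{M_j(t-r)}bc^\top e^{M_ir}x_i(0)\,dr .
\]
It is uncorrelated with $x_j(0)$, so it contributes only through the last sum in \eqref{eq:running}. Put $g_i(t)=c^\top e^{M_it}b$. Since $\bE[x_i(0)z_i(t)]=\eta e^{-\alpha t}b$, the edge $(i,j)$ contributes
\[
\eta^5\int_0^\infty e^{-\alpha t}(g_j*g_i)(t)\,dt=\eta^5\psi(K_i)\psi(K_j).
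\]
This proves \eqref{eq:expand}.

\emph{Localization.} For any feasible controller, $x_j(t)$ is $e^{M_jt}x_j(0)$ plus a term uncorrelated with $x_j(0)$. Hence $\bE\int(x_j^\top Qx_j+|u_j|^2)\ge J(K_j)$. As $Q\succ0$, the last term of \eqref{eq:running} is at most $O(N\eta)$ times the first sum in absolute value. Thus
\[
\mathcal J\ge(1-O(N\eta))\Big(c_N+\sum_jJ(K_j)\Big).
\]
On the other hand, \eqref{eq:expand} gives $\min\mathcal J\le c_N+NJ^*+O(N^2\eta^5)$. At a global minimizer of $\mathcal J$ it follows that $J(K_j)-J^*=O(N^2\eta)$ for all $j$. So $K_j\in\mathcal K$, and \eqref{eq:loj} gives $|\psi(K_j)|\le\psi_*+O((N^2\eta)^\theta)$.

\emph{The optimal value.} The multilinear form $\sum_{\mathcal E}s_is_j$ attains its minimum over $[-a,a]^N$ at a vertex, where it equals $a^2(|\mathcal E|-2\mu)$. With \eqref{eq:expand}, this bounds $\min\mathcal J$ from below. For an upper bound, take each $K_j$ to be a minimizer of $J$ with $\psi(K_j)=\pm\psi_*$, the signs following a maximum cut. We obtain
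\[
\min\mathcal J=c_N+NJ^*+\eta^5\Big[\psi_*^2(|\mathcal E|-2\mu)+O\big(N^2(N^2\eta)^\theta+N^3\eta\big)\Big].
\]
Choose $\ell$ so that the error term tends to zero. By the Tarski--Seidenberg theorem, $J^*$ and $\psi_*$ are fixed algebraic numbers, so bisection computes them to inverse-polynomial accuracy in polynomial time. For large $N$, an approximation of $\min\mathcal J$ within $\eta^5\psi_*^2/4$ therefore determines the integer $\mu$. The state dimension is proportional to $N$, so $k=5\ell+1$ works. The last assertion of the theorem follows because the cost of a rational controller can be computed exactly from \eqref{eq:lyap}.
\end{proof}

\section{Lower bounds on the critical damping}\label{app:lower}

In both proofs we build an instance with symmetries. If its global minimizer were unique, it would be invariant under them. We then show that the best invariant controller is not a local minimum. By \eqref{eq:floor}, only claimed bounds larger than one need proof.

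\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gamma}]
Let $1<\alpha<\sqrt{\gamma(\cP)}/6$. Choose $S\in\cP$ and $X$ with $\|X\|\le1$ and $\|X\circ S\|\ge36\alpha^2$. Put
\[
K_0=-\frac{\alpha}{4\alpha^2+1}\,X\circ S,\qquad \sigma=\|K_0\|\ge7\alpha .
\]
Let $v,a$ be unit singular vectors with $K_0v=\sigma a$ and $K_0^\top a=\sigma v$. Consider states $x\in\bR^n$, $r\in\bR^m$, $y\in\bR$, write $w=a^\top r$, and take
\begin{gather*}
\dot x=-\alpha x+vu_1,\qquad \dot r=-\alpha r+u,\qquad \dot y=-\alpha y+u_2,\\
u=Kx\ \ (K\in\cS),\qquad u_1=k_1y,\qquad u_2=k_2w .
\end{gather*}
The state cost is $\frac12|r+Xx|^2$. Choose orthonormal coordinates for $r$ in which $w$ is a coordinate. The instance is then normalized, and its pattern is $S\oplus I_2$ with zero columns appended, up to permutation.

The cost is even in $(k_1,k_2)$, by the substitution $y\mapsto-y$. A unique global minimizer would thus have $k_1=k_2=0$. For such controllers the cost is
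\[
\Big(\frac1{2\alpha}+\frac1{8\alpha^3}\Big)\|K\|_F^2+\frac{\tr(X^\top K)}{4\alpha^2}+\mathrm{const},
\]
whose minimizer over $\cS$ is $K_0$.

Now fix $K=K_0$ and let $k_1=-k_2=k$. With $x_v=v^\top x$, the states $(x_v,w,y)$ obey
\[
\dot x_v=-\alpha x_v+ky,\qquad \dot w=-\alpha w+\sigma x_v,\qquad \dot y=-\alpha y-kw .
\]
The components of $x$ and $r$ orthogonal to $v$ and $a$ are uncorrelated with these states and do not depend on $k$. The part of the running cost that matters is therefore
\begin{equation}\label{eq:amp}
\big[\sigma^2x_v^2+k^2y^2+k^2w^2\big]+\big[\tfrac12w^2+(a^\top Xv)\,wx_v+\tfrac12|Xv|^2x_v^2\big].
\end{equation}
To second order in $k$, the exponential series gives
\begin{align*}
e^{2\alpha t}\,\bE x_v^2&=1+k^2\big(t^2-\tfrac13\sigma t^3\big),\\
e^{2\alpha t}\,\bE w^2&=1+\sigma^2t^2+k^2\big(\tfrac14\sigma^2t^4-\tfrac13\sigma t^3-\tfrac1{12}\sigma^3t^5\big),\\
e^{2\alpha t}\,\bE wx_v&=\sigma t+k^2\big(\tfrac12\sigma t^3-\tfrac12t^2-\tfrac5{24}\sigma^2t^4\big).
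\end{align*}
Put $\rho=\sigma/\alpha$ and use $\int_0^\infty t^je^{-2\alpha t}dt=j!/(2\alpha)^{j+1}$. The first bracket of \eqref{eq:amp} contributes $(1+\rho^2/2-\rho^3/8)/\alpha$ to the coefficient of $k^2$ in the cost. In the second bracket, drop the negative terms of $\bE w^2$ and $\bE x_v^2$ and bound the cross term in absolute value. Its contribution is at most $(1/4+3\rho/16+\rho^2/4)/\alpha^3$. The coefficient of $k^2$ is thus at most
\[
\frac1\alpha\Big(\frac54+\frac{3\rho}{16}+\frac{3\rho^2}4-\frac{\rho^3}8\Big),
\]
which is negative for $\rho\ge7$. So $(K_0,0,0)$ is not a minimizer, and $\alpha\le\alpha_c(\cP)$.
\end{proof}

The second proof repeats the amplification. The input cost of each layer of controllers acts as a state cost for the next layer.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:degree}]
Let $1<\alpha\le\sqrt d/125$, and choose the integer $j$ with $5^{j-1}<\alpha^2\le5^j$. Put $N=j+2$ and $q_l=5^{j+6-l}\ge625$ for $l=1,\dots,N$.

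Let $W_l$ be the adjacency matrix of the Paley graph on $\mathbb F_{q_l}$, divided by its degree $(q_l-1)/2$. Two elements are adjacent when their difference is a nonzero square. The matrix $W_l$ fixes the constant unit vector $e_l$, and its other eigenvalues are $1/(\sqrt{q_l}+1)$ and $-1/(\sqrt{q_l}-1)$~\cite{brouwer}. The group $\Gamma_l$ of maps $g\mapsto ag+b$, with $a$ a nonzero square, acts transitively on ordered adjacent pairs. Put $V_l=\sign(W_l)-e_le_l^\top$, where the sign is applied to the eigenvalues.

\emph{Construction.} The state is $x\in\bR^{q_1}\otimes\dots\otimes\bR^{q_N}$, with $A=0$ and $Q=I$. Layer $l$ has inputs in $\bR^{q_l}\otimes\dots\otimes\bR^{q_N}$. Its input matrix is $B_l$ and its pattern is the support of $T_l$, where
\[
B_l=-e_1\otimes\dots\otimes e_{l-1}\otimes V_l\otimes I,\qquad
T_l=e_1^\top\otimes\dots\otimes e_{l-1}^\top\otimes W_l\otimes I .
\]
With $v=e_1\otimes\dots\otimes e_N$, we have $\sum_lB_lB_l^\top=I-vv^\top$. Add a scalar state $y$, with zero weight and zero entries in $A$, and two auxiliary inputs. One reads $y$ and acts on $x$ along $v$. The other reads all of $x$ and acts on $y$. The instance is normalized. Each state is read by at most
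\[
1+\sum_l\frac{q_l-1}2\le5^{j+5}<5^6\alpha^2\le d
\]
inputs, so the pattern is in $\cP_d$.

\emph{Invariant controllers.} Suppose the global minimizer is unique. The symmetry $y\mapsto-y$ forces its auxiliary gains to vanish. The group $\Gamma_1\times\dots\times\Gamma_N$ preserves the instance and is transitive on the free entries of each layer. Hence the gain of layer $l$ is $\sigma_lT_l$ for a scalar $\sigma_l$. Put $w_l=1+\sigma_1^2+\dots+\sigma_l^2$, with $w_0=1$.

Both $M$ and $Q+K^\top K$ are diagonal in an orthonormal basis of tensor products of eigenvectors of the $W_l$. The basis vector $v$ contributes $w_N/(2\alpha)$ to the cost. Consider a basis vector whose first nonconstant factor is the $l$-th, with eigenvalue of modulus $\lambda=1/(\sqrt{q_l}\pm1)$. It contributes
\begin{equation}\label{eq:mode}
\frac{w_{l-1}+\sigma_l^2\lambda^2}{2(\alpha+\sigma_l\lambda)} .
\end{equation}
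Reversing the sign of a negative $\sigma_l$ would lower the cost, so all $\sigma_l\ge0$.

\emph{Growth of the gains.} We claim that $w_N\ge25\alpha^2$. If not, then $\sigma_l\le5\alpha$ and $\sigma_l\lambda\le\alpha$ for all $l$. Fix $l$, and write $q=q_l$ and $n_l=q_{l+1}\cdots q_N$. Two groups of basis vectors have a cost that depends on $\sigma_l$. The $n_l$ vectors that are constant in the first $l$ factors have a denominator of at least $2\alpha$ that does not involve $\sigma_l$. Each contributes at most $\sigma_l/\alpha$ to $\partial J/\partial\sigma_l$. Each of the $(q-1)n_l$ vectors in \eqref{eq:mode} contributes at most $\sigma_l\lambda^2/\alpha-\lambda w_{l-1}/(8\alpha^2)$. Now $(q-1)\lambda^2\le2$ and $(q-1)\lambda\ge\sqrt q-1\ge\frac{24}{25}\sqrt q$. Stationarity gives
\[
0=\frac1{n_l}\frac{\partial J}{\partial\sigma_l}\le\frac{3\sigma_l}\alpha-\frac{3\sqrt q\,w_{l-1}}{25\alpha^2}.
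\]
Therefore
\[
w_l\ge\sigma_l^2\ge\frac{q_l\,w_{l-1}^2}{625\alpha^2}\ge5^{2-l}w_{l-1}^2 .
\]
By induction $w_l\ge5^l$, so $w_N\ge5^{j+2}\ge25\alpha^2$. This contradiction proves the claim.

\emph{Loss of symmetry.} Keep the layer gains fixed, and set the auxiliary inputs to $k_1y$ and $k_2v^\top x$. The pair $(v^\top x,y)$ decouples from the other modes. It forms the system \eqref{eq:two} with $\delta=\alpha$ and $w=w_N>10\alpha^2$. By \eqref{eq:twoquad}, a small nonzero $(k_1,k_2)$ lowers the cost, which is impossible at a global minimizer. Hence the global minimizer is not unique, and $\alpha\le\alpha_c(\cP_d)$.
\end{proof}

\end{document}
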